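# A SHORT PROOF OF THE TIME TRANSFORMATION EQUIVALENCE FOR PARABOLIC CONTROL PROBLEMS WITH IMPLICIT SWITCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hante and Kuchler reformulate a linear parabolic control problem with state-dependent switching as a problem with a time control and vanishing constraints. We give a short proof of their equivalence result, in their function spaces and under their hypotheses: at most one switch per major interval in one direction, and transversality in the other. The proof rests on an elementary factorization lemma. In the maximal regularity class, the lemma also yields well-posedness of the degenerate state equation and convergence of its regularization in $C([0,T];H_0^1(\Omega))$. The convergence is uniform in space and time if the dimension is $n=1$ or the source lies in $L^r$ with $r>1+n/2$. For $n\ge2$ and sources in $L^2$, we show that this can fail. Finally, we recover the existence of minimizers for the penalized problem with bounded or penalized slacks and, under a differentiability condition on the desired state, its optimality system.

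## 1. Introduction

In many controlled processes the state itself decides which dynamics are in force. A heater is cut off when a mean temperature becomes too high, and a bacterial population alternates between dormancy and activity, cf. [7, 13]. The switching times of such a system are known only implicitly.

For ordinary differential equations, Bock et al. [2] trade the switching rule for explicit switching variables and vanishing constraints. Explicit switches can then be moved to a fixed grid by the time transformation of Lee et al. [10], Gerdts [6] and Ringkamp et al. [11]. The underlying device, a change of time whose speed may vanish on intervals, goes back to Dubovitskii and Milyutin [5].

For partial differential equations, Rüffler and Hante [12] compute sensitivities with respect to switching times. Court et al. [3] treat semilinear parabolic problems by a piecewise affine change of time with positive speed. If the speed vanishes, the transformed equation degenerates; see [8] for regularity theory under degeneracy in time. Hante and Kuchler [7] handle this case with their notion of a forward solution. Their central result, [7, Lemma 2], is that admissible points of the implicit problem and of the transformed problem can be converted into one another.

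Our aim is a simpler proof of this result (Theorem 1). The proof in [7] works with a discontinuous generalized inverse of the time transformation. It analyzes the jumps of this inverse, verifies two weak formulations, and identifies the reconstructed state with a separately solved state equation by induction over the grid. We replace these steps by one observation: a forward solution is constant on the fibers of the time transformation, so it factors through that map. No existence, uniqueness or regularity theorem for parabolic equations is needed. Writing the transformed state as a composition is the viewpoint of [3, Section 2.2], which is the closest antecedent of our argument. The choice of the time control and the use of transversality are taken from [7, 11].

The same observation removes the inductions from the proofs of [7, Lemmas 1 and 4], as well as the auxiliary problems and Fourier series from the latter (Theorem 2). Unlike the equivalence, these two statements need a correction. Their $C(\overline Q)$ assertions are false for $L^2$ controls when $n\ge2$, and $H^2$ regularity requires more than bounded coefficients. We prove corrected versions and give a counterexample.

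Section 2 states the problem. Section 3.1 contains the complete proof of the equivalence. Sections 3.2 and 3.3 treat slack variables, regularization and penalization. Section 4 concludes.

## 2. Problem formulation

Let $\Omega\subset\mathbb R^n$ be a bounded domain with smooth boundary, and put $Q=\Omega\times(0,T)$, $H=L^2(\Omega)$ and $V=H_0^1(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H$. The operator $A:V\to V^*$ is
$$A\varphi=-\operatorname{div}(\kappa\nabla\varphi)+\kappa_0\varphi,$$
where $\kappa$ is a bounded, measurable, symmetric and uniformly elliptic matrix and $0\le\kappa_0\in L^\infty(\Omega)$. Set $D(A)=\{\varphi\in V:A\varphi\in H\}$.

Fix $\gamma>0$, $y_0\in V\cap C(\overline\Omega)$, $y_{dis}\in H^1(0,T;H)$, $\alpha_1,\dots,\alpha_D\in L^\infty(\Omega)$ and a bounded linear functional $S:H\to\mathbb R$. Let the intervals $(a_d,b_d]$, $d=1,\dots,D$, partition $\mathbb R$, with the usual convention for infinite endpoints. The finite endpoints are called *thresholds*. Define $C(\varphi)=d$ if $S\varphi\in(a_d,b_d]$. The problem is
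$$\min_{u,y}\ J(u,y)=\frac12\int_0^T\big(\|y-y_{dis}\|^2+\gamma\|u\|^2\big)\,dt \tag{1a}$$
subject to
$$y'+Ay=\alpha_{d(t)}u,\qquad y(0)=y_0, \tag{1b}$$
$$d(t)=C(y(t)),\qquad t\in[0,T]. \tag{1c}$$

Controls lie in $L^2(Q)$. On a time interval $I$, states lie in
$$Y(I)=H^1(I;H)\cap L^2(I;E)\cap C(\overline I;X),$$
for one of two choices:

- **(a)** $E=H^2(\Omega)\cap V$ and $X=V\cap C(\overline\Omega)$. This is the space used in [7].
- **(b)** $E=D(A)$ and $X=V$. This is the maximal regularity class.

Sections 3.1 and 3.2 hold verbatim for both choices.

## 3. Reformulations

### 3.1. From implicit to explicit switching

We first recall the two assumptions on the switching behavior made in [7].

**Assumption 1** (transversality). For the state $y$ under consideration, whenever $t\in(0,T)$ and $Sy(t)$ is a threshold, the one-sided derivatives of $Sy$ at $t$ exist and have a positive product.

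**Assumption 2.** Along each admissible pair of (1), the mode $d(\cdot)$ has finitely many discontinuities, called switches.

Divide $[0,T]$ into $N$ *major intervals* of equal length, and each of these into $q$ *minor intervals* of length $h=T/(Nq)$. We number the minor intervals consecutively: $I_m=(\tau_{m-1},\tau_m)$, where $\tau_m=mh$ and $1\le m\le M=Nq$. A vector with $M$ entries is identified with the step function taking its $m$th entry on $I_m$.

**Definition 1.** An integer control function $v\in\{1,\dots,D\}^M$ is *control consistent* if, within each major interval, every mode occurs and, for all $d_1\ne d_2$, some minor interval with value $d_1$ precedes one with value $d_2$.

Repeating the pattern $1,2,\dots,D,\dots,2,1$ gives an example, cf. [11]. We fix any control consistent $v$.

**Definition 2.** For $w\in[0,\infty)^M\setminus\{0\}$ put
$$t_w(\tau)=\int_0^\tau w(\sigma)\,d\sigma,\qquad K_m=t_w(\overline{I_m}).$$
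The index $m$ and the interval $I_m$ are *active* if $w_m>0$. We call $w$ a *time control* if its integral over each major interval equals the length of that interval.

For active $m$, the map $t_w:\overline{I_m}\to K_m$ is an affine bijection with slope $w_m$. The active $K_m$ cover $[0,t_w(T)]$ and have disjoint interiors. Every function $g$ on $(0,T)$ therefore determines a function $g_w$, almost everywhere on $(0,t_w(T))$, by
$$g_w(t_w(\tau))=g(\tau)\qquad\text{for $\tau$ in an active interval.}$$

**Definition 3** (cf. [7, Definition 7]). Let $g\in L^2(Q)$. A *forward solution* of
$$\tilde y'+wA\tilde y=wg,\qquad\tilde y(0)=y_0, \tag{2}$$
is a function $\tilde y\in C([0,T];X)$ with $\tilde y(0)=y_0$ that is constant on each inactive $I_m$ and, on each active $I_m$, belongs to $Y(I_m)$ and satisfies the equation.

Put $G_m^+(\varphi)=S\varphi-b_{v_m}$ and $G_m^-(\varphi)=a_{v_m}-S\varphi$. Constraints involving an infinite endpoint are omitted. The transformed problem [7, (9)] is
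$$\min_{z,\tilde u,\tilde y}\ \tilde J(z,\tilde u,\tilde y)=\frac12\int_0^Tz\,\big(\|\tilde y-y_{dis}\circ t_z\|^2+\gamma\|\tilde u\|^2\big)\,d\tau \tag{3a}$$
over time controls $z$ and $\tilde u\in L^2(Q)$, subject to
$$\tilde y\text{ is a forward solution of (2) with }w=z,\ g=\alpha_v\tilde u, \tag{3b}$$
$$z_m\,G_m^\pm(\tilde y(\tau))\le0\qquad\text{for }\tau\in\overline{I_m},\ 1\le m\le M. \tag{3c}$$

**Lemma 1** (factorization). *Let $w\in[0,\infty)^M\setminus\{0\}$, $L=t_w(T)$ and $g\in L^2(Q)$. Then $y\mapsto y\circ t_w$ is a bijection from the solutions $y\in Y(0,L)$ of*
$$y'+Ay=g_w,\qquad y(0)=y_0, \tag{4}$$
*onto the forward solutions of (2).*

*Proof.* Let $m$ be active and $\tilde y=y\circ t_w$ on $\overline{I_m}$. An affine substitution gives
$$y\in Y(K_m),\ \ y'+Ay=g_w\quad\Longleftrightarrow\quad\tilde y\in Y(I_m),\ \ \tilde y'+w_mA\tilde y=w_mg. \tag{5}$$
If $y$ solves (4), then $y\circ t_w$ is continuous and is constant on the inactive intervals, so it is a forward solution by (5). The map is injective because $t_w$ is onto $[0,L]$.

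Conversely, let $\tilde y$ be a forward solution. If $\sigma<\tau$ and $t_w(\sigma)=t_w(\tau)$, then $[\sigma,\tau]$ meets no active interval, so $\tilde y(\sigma)=\tilde y(\tau)$. Hence
$$y(t_w(\tau)):=\tilde y(\tau)$$
defines a function on $[0,L]$ with $y(0)=y_0$. By (5), on each active $K_m$ it belongs to $Y(K_m)$ and solves the equation. These finitely many closed intervals cover $[0,L]$, so $y\in C([0,L];X)\cap L^2(0,L;E)$. A continuous function that is piecewise $H^1$ is $H^1$. Thus $y\in Y(0,L)$, and $y$ solves (4). $\square$

**Theorem 1** (equivalence; [7, Lemma 2]).

*i) Let $(u,y)\in L^2(Q)\times Y(0,T)$ be admissible for (1), with at most one switch in each major interval. Then there is an admissible triple $(z,\tilde u,\tilde y)$ for (3) such that*
$$\tilde y=y\circ t_z\ \text{ on }[0,T],\qquad\tilde u=u\circ t_z\ \text{ on the active intervals.} \tag{6}$$

*ii) Let $(z,\tilde u,\tilde y)$ be admissible for (3). Then (6) determines a pair $(u,y)\in L^2(Q)\times Y(0,T)$, which solves (1b) with the mode $d=v_z$. If $y$ satisfies Assumption 1, then $(u,y)$ is admissible for (1).*

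*In both cases $\tilde J(z,\tilde u,\tilde y)=J(u,y)$.*

*Proof.* i) On a major interval $(T',T'')$, the mode equals some $d_1$ before a time $t_s$ and some $d_2$ after it. If $d_1\neq d_2$, choose minor intervals $I_j$ before $I_k$ in $(T',T'')$ with $v_j=d_1$ and $v_k=d_2$, and set
$$z_j=(t_s-T')/h,\qquad z_k=(T''-t_s)/h.$$
If $d_1=d_2$, choose one such $I_j$ and set $z_j=q$. Set all remaining entries to zero. Then $z$ is a time control, and $d(t)=v_m$ almost everywhere on each active $K_m$.

Define $\tilde y$ and $\tilde u$ by (6), with $\tilde u=0$ on the inactive intervals. Since $(\alpha_v\tilde u)_z=\alpha_{d(\cdot)}u$, Lemma 1 gives (3b). By (1c) and continuity, $Sy\in[a_{v_m},b_{v_m}]$ on each active $K_m$. This is (3c).

ii) Put $u=\tilde u_z\in L^2(Q)$ and $d=v_z$, so that $(\alpha_v\tilde u)_z=\alpha_{d(\cdot)}u$. By Lemma 1, $\tilde y=y\circ t_z$ for a unique $y\in Y(0,T)$, which solves (1b). By (3c),
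$$a_{d(t)}\le Sy(t)\le b_{d(t)}\qquad\text{for almost every }t.$$
Under Assumption 1, the times in $(0,T)$ at which $Sy$ equals a given threshold are isolated, hence countable. Therefore $d(t)=C(y(t))$ almost everywhere. Redefining $d$ on a null set gives (1c) and does not affect (1b).

Finally, substituting $t=t_z(\tau)$ on each active interval turns (3a) into (1a). $\square$

**Remark 1.** These are the hypotheses of [7].

- Under Assumption 2, the condition in i) holds once $T/N$ is smaller than the least distance between switches. The proof of [7, Lemma 2] begins by imposing this. Some such condition is necessary, since (3) cannot encode more than $M-1$ threshold crossings.
- In ii), transversality is applied to the reconstructed state, as in [7, Remark 1].

The conclusion of ii) in [7] is stated with piecewise regularity of $y$. This is contained in $y\in Y(0,T)$.

### 3.2. From vanishing constraints to equilibrium constraints

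For completeness we include the slack variable step, which is the argument of [1] and [7, Lemma 3 and Corollary 1].

**Lemma 2.** *Condition (3c) holds if and only if there are numbers $s_m^\pm\ge0$ with*
$$G_m^\pm(\tilde y)\le s_m^\pm\ \text{ on }\overline{I_m},\qquad z_ms_m^\pm=0. \tag{7}$$
*Hence replacing (3c) by (7) preserves the admissible triples and the global minimizers.*

*Proof.* Given (3c), take $s_m^\pm=\max\{0,\max_{\overline{I_m}}G_m^\pm(\tilde y)\}$. Given (7), multiply the inequality by $z_m$. The cost does not depend on $s$. $\square$

### 3.3. Regularization and penalization

From now on $Y$ is the space (b). We use two classical facts about the autonomous problem $y'+Ay=f$, $y(0)=y_0$, on a bounded interval $(0,L)$.

**(P1)** For $y_0\in V$ and $f\in L^2(0,L;H)$, there is a unique solution in $H^1(0,L;H)\cap L^2(0,L;D(A))$, and it depends continuously on the data. This space embeds continuously into $C([0,L];V)$. See [4, Chapter XVIII].

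**(P2)** If also $y_0\in C(\overline\Omega)$ and $f\in L^r(\Omega\times(0,L))$ with $r>1+n/2$, then $y$ is continuous on $\overline\Omega\times[0,L]$ and $\|y\|_\infty\le c(\|y_0\|_\infty+\|f\|_{L^r})$. See [9, Chapter III, §§7 and 10].

**Theorem 2** (cf. [7, Lemmas 1 and 4]). *Let $g\in L^2(Q)$.*

*i) For each $w\in[0,\infty)^M\setminus\{0\}$, equation (2) has a unique forward solution $\tilde y_w$. The map $w\mapsto\tilde y_w$ is continuous into $C([0,T];V)$.*

*ii) If $g\in L^r(Q)$ for some finite $r\ge2$ with $r>1+n/2$, then this map is also continuous into $C(\overline Q)$. For $n=1$ one may take $r=2$.*

*In particular, for each time control $z$, the regularized states $\tilde y_{z+\varepsilon}$ converge to $\tilde y_z$ in the respective norms as $\varepsilon\downarrow0$.*

*Proof.* Existence and uniqueness follow from Lemma 1 and (P1). For continuity, take $r=2$ and $B=V$ in case i), and $B=C(\overline\Omega)$ in case ii).

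Let $w\to\bar w$. Put $g^m(\sigma)=g(\tau_{m-1}+\sigma)$ for $0<\sigma<h$ and $g^m(\sigma)=0$ otherwise. Extended by zero to all times, $g_w$ is
$$g_w(t)=\sum_{m:\,w_m>0}g^m\Big(\frac{t-t_w(\tau_{m-1})}{w_m}\Big).$$
If $\bar w_m>0$, the $m$th term converges in $L^r(\Omega\times\mathbb R)$, because translations and dilations act continuously on $L^r$. If $\bar w_m=0$, its norm $w_m^{1/r}\|g^m\|_{L^r}$ tends to zero. Thus $g_w\to g_{\bar w}$ in $L^r$.

Fix $L>t_{\bar w}(T)$ and let $y_w$ solve (4) on $(0,L)$. By (P1) or (P2), $y_w\to y_{\bar w}$ in $C([0,L];B)$. Moreover, $t_w\to t_{\bar w}$ uniformly and $y_{\bar w}$ is uniformly continuous. Hence
$$\tilde y_w=y_w\circ t_w\longrightarrow y_{\bar w}\circ t_{\bar w}=\tilde y_{\bar w}\qquad\text{in }C([0,T];B).\qquad\square$$

If $\kappa$ is Lipschitz, then $D(A)=H^2(\Omega)\cap V$, and in case ii) the forward solutions belong to class (a). For a coefficient with a jump, $D(A)\not\subset H^2(\Omega)$ already when $n=1$. The next example shows that the extra integrability in ii) cannot simply be omitted.

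**Example 1.** Let $n\ge2$, $A=-\Delta$, $y_0=0$ and $\alpha_d\equiv1$. Fix $(x_0,\sigma_0)\in\Omega\times I_1$ and put
$$\rho=\big(|x-x_0|^4+|\tau-\sigma_0|^2\big)^{1/4},\qquad\eta=\chi\log\log(1/\rho).$$
Here $\chi\ge0$ is smooth, equals $1$ near $(x_0,\sigma_0)$, and has compact support in $(\Omega\times I_1)\cap\{\rho<1/3\}$. We have $|\eta_\tau|+|D_x^2\eta|\le c\rho^{-2}|\log\rho|^{-1}$. This bound is square integrable, since
$$\int_0^{1/3}\rho^{-4}|\log\rho|^{-2}\rho^{n+1}\,d\rho<\infty.$$
Thus $g=|\eta_\tau|+|\Delta\eta|\in L^2(Q)$. If $0<w_1\le1$, then $g\ge\eta_\tau-w_1\Delta\eta$, and the comparison principle gives $\tilde y_w\ge w_1\eta$ on $\Omega\times I_1$. So $\tilde y_w$ is unbounded.

For the time control $z\equiv1$, there is consequently no forward solution in class (a). For a time control with $z_1=0$, we have $\tilde y_z=0$, while $\tilde y_{z+\varepsilon}$ is unbounded for every $\varepsilon\in(0,1]$. The $C(\overline Q)$ assertions of [7, Lemmas 1 and 4] therefore fail in this generality. Theorem 1 is unaffected, because it only transfers regularity from one state to the other.

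We turn to the penalized problem [7, (48)]. Fix $\varepsilon,\gamma_{EC},\gamma_{MY}>0$, $\gamma_s\ge0$ and $0<S^\dagger\le\infty$, where $S^\dagger<\infty$ if $\gamma_s=0$. For a time control $z$, a control $\tilde u\in L^2(Q)$ and slacks $0\le s_m^\pm\le S^\dagger$, let $w=z+\varepsilon$ and let $\tilde y$ solve (2) with $g=\alpha_v\tilde u$. Put
$$e=\tilde y-y_{dis}\circ t_z,\qquad\pi^\pm=\max\{0,G_m^\pm(\tilde y)-s_m^\pm\}\ \text{ on }I_m,$$
with $\pi^\pm=0$ for an infinite endpoint. With the Fischer–Burmeister function $\varphi_{FB}(a,b)=\sqrt{a^2+b^2}-a-b$, define the $C^1$ function
$$\Phi(z,s)=\frac{\gamma_s}2|s|^2+\frac{\gamma_{EC}}2\sum_{m,\pm}\varphi_{FB}(z_m,s_m^\pm)^2.$$
The problem is
$$\min_{z,\tilde u,s}\ \frac12\int_0^T\Big(w\|e\|^2+\gamma w\|\tilde u\|^2+\gamma_{MY}\big((\pi^+)^2+(\pi^-)^2\big)\Big)d\tau+\Phi(z,s). \tag{8}$$
Let $\psi\in H$ represent $S$, and let $i(m)$ be the index of the major interval containing $I_m$.

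**Theorem 3** (cf. [7, Lemma 5 and (71)]).

*i) Problem (8) has a minimizer.*

*ii) Let $(z,\tilde u,s)$ be a local minimizer. Suppose that $y_{dis}:[0,T]\to H$ is differentiable at the point $t_z(I_m)$ whenever $z_m=0$. Let $p\in Y(0,T)$ solve*
$$-p'+wAp=we+\gamma_{MY}(\pi^+-\pi^-)\psi,\qquad p(T)=0.$$
*Then $\gamma\tilde u+\alpha_vp=0$. Moreover, there are $\lambda\in\mathbb R^N$ and nonnegative multipliers $\mu_m,\nu_m^\pm,\zeta_m^\pm$, complementary to $z_m\ge0$, $s_m^\pm\ge0$ and $s_m^\pm\le S^\dagger$ respectively, such that*
$$\begin{aligned}
&\int_{I_m}\Big(\tfrac12\|e\|^2+\tfrac\gamma2\|\tilde u\|^2+(p,\alpha_v\tilde u-A\tilde y)\Big)d\tau\\
&\qquad-\int_0^Tw\,(e,y_{dis}'\circ t_z)\,|I_m\cap(0,\tau)|\,d\tau+\partial_{z_m}\Phi=\mu_m-\lambda_{i(m)},
\end{aligned}\tag{9}$$
$$\partial_{s_m^\pm}\Phi-\gamma_{MY}\int_{I_m}\pi^\pm\,d\tau=\nu_m^\pm-\zeta_m^\pm. \tag{10}$$

The differentiability condition is not stated in [7]. It is needed for $y_{dis}'\circ t_z$ to be defined on the intervals where $z$ vanishes, and it holds if $y_{dis}\in C^1([0,T];H)$.

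*Proof.* If all entries of $w$ are positive, Lemma 1 and (P1) show that
$$\mathcal L_w:Y(0,T)\to L^2(Q)\times V,\qquad\tilde y\mapsto(\tilde y'+wA\tilde y,\ \tilde y(0)),$$
is an isomorphism. It is affine in $w$, so $\mathcal L_w^{-1}$ is smooth in $w$ in the operator norm. The state is $\tilde y=\mathcal L_w^{-1}(w\alpha_v\tilde u,y_0)$. Reversing time shows that $p$ exists and is unique.

i) A minimizing sequence is bounded, since $w\ge\varepsilon$ and the slacks are bounded or penalized. Along a subsequence, $(z^k,s^k)\to(z,s)$ and $\tilde u^k\rightharpoonup\tilde u$, and the limit is feasible. The formula for the state gives $\tilde y^k\rightharpoonup\tilde y$, while $y_{dis}\circ t_{z^k}\to y_{dis}\circ t_z$ uniformly in $H$. Hence $\sqrt w\,e$, $\sqrt w\,\tilde u$ and $G_m^\pm(\tilde y)-s_m^\pm$ converge weakly in their $L^2$ spaces along the sequence. The integral in (8) is a convex continuous functional of these quantities, and $\Phi$ is continuous. The limit is therefore a minimizer.

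ii) We use the adjoint calculation of [3, 7]. In a feasible direction $(\delta z,\delta u,\delta s)$, the derivative $\delta y$ of the state solves
$$\delta y'+wA\,\delta y=F:=w\alpha_v\,\delta u+\delta z\,(\alpha_v\tilde u-A\tilde y),\qquad\delta y(0)=0.$$
Write $t_{\delta z}(\tau)=\int_0^\tau\delta z$. The one-sided derivative of $y_{dis}\circ t_z$ in $L^2(Q)$ is $t_{\delta z}\,(y_{dis}'\circ t_z)$. On intervals with $z_m=0$ this follows from the hypothesis. On the other intervals, the difference quotient with step $\vartheta$ is
$$t_{\delta z}\int_0^1y_{dis}'(t_z+\xi\vartheta\,t_{\delta z})\,d\xi,$$
which converges by the continuity of translations and dilations in $L^2$.

Integration by parts gives
$$\int_0^T\big(we+\gamma_{MY}(\pi^+-\pi^-)\psi,\ \delta y\big)\,d\tau=\int_0^T(p,F)\,d\tau.$$
The directional derivative of (8) is thus linear in the direction. The coefficient of $\delta u$ is $w(\gamma\tilde u+\alpha_vp)$, and the coefficients of $\delta z_m$ and $\delta s_m^\pm$ are the left sides of (9) and (10). This derivative is nonnegative in every feasible direction. As $\delta u$ is free and $w>0$, we get $\gamma\tilde u+\alpha_vp=0$. The constraints on $(z,s)$ are linear, so Farkas' lemma supplies the multipliers. $\square$

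## 4. Conclusion

Forward solutions are exactly the compositions of ordinary solutions with the time transformation. Under the mesh and transversality hypotheses of [7], this fact yields the equivalence of the implicit and transformed problems without any parabolic estimate. It also reduces the convergence of the regularized states to the continuity of translations and dilations in $L^r$. We have not addressed the convergence of minimizers as the regularization is removed and the penalties grow, nor the convergence of the semismooth Newton method proposed in [7].
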